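# OPTIMAL ESTIMATION OF THE GROWTH RATE OF A BRANCHING PROCESS WITH MANY TYPES

Claude

*Autonomous unpublished manuscript*

We determine, up to a power of $nd$, how accurately the growth rate $\rho$ of a supercritical $d$-type branching process can be estimated from the type counts of $n$ generations. The number $d$ is arbitrary. We assume bounded second moments, $\rho$ bounded away from 1, comparable reproductive values, and polynomial bounds in $d$ on the inverse type frequencies and on the reduced resolvent at $\rho$. An explicit confidence interval has locally minimax length, up to such a power, near every law of this kind. If the mean matrix is also diagonalizable with a polynomial condition number, the local minimax error is given by a Chebyshev problem on the nonprincipal eigenvalues together with the disc of radius $\sqrt\rho$. For a cyclic mutation model whose nonprincipal eigenvalues have modulus $L\in\,]\sqrt\rho,\rho[$, it is $\rho^{-n/2}(L/\sqrt\rho)^{\min(d,n)}$, against $\rho^{-n/2}$ when parental types are recorded.

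Sous des hypothèses de moments et de conditionnement, nous déterminons, à une puissance de $nd$ près, l'erreur minimax locale sur le taux de croissance d'un processus de branchement surcritique à $d$ types dont on observe les effectifs pendant $n$ générations. Lorsque la matrice des moyennes admet une diagonalisation bien conditionnée, cette erreur est donnée par un problème de Tchebychev.

## 1. Introduction.

1.1. *Motivation.* Consider first a supercritical Galton–Watson process with one type, mean $\rho$ and finite positive variance. On survival, the Lotka–Nagaev ratio $X_n/X_{n-1}$ estimates $\rho$ with an error of order $\rho^{-n/2}$, and this order cannot be improved in regular models [8].

With $d$ types, $\rho$ is the Perron root of the mean matrix $A$, and two samples must be distinguished. If the parental type of each child is recorded, maximum likelihood again has error $\rho^{-n/2}$; see Asmussen and Keiding [2] and Maaouia and Touati [10]. If only the generation sizes are recorded, one may use the ratio of successive cumulated totals. Its error is in general of the larger order $(L/\rho)^n$, up to a power of $n$, when the second eigenvalue has modulus $L>\sqrt\rho$ [2].

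Carvalho [5] and Section 5 of [10] study estimators based on the vectors $X_0,\dots,X_n$. Assumption A-3 of [10] requires that $A$ be nonderogatory and that all its eigenvalues satisfy $|\lambda|^2>\rho$. Under this assumption, [10] announces that the results for maximum likelihood have counterparts for least squares.

In these works $d$ is fixed and $n\to\infty$. The lower bounds of Lockhart [9] and of Braunsteins, Hautphenne and Kerlidis [4] concern one type. The finite-time results [6, 14] on explosive linear systems concern least squares for the whole matrix. We know of no published result giving the best accuracy for $\rho$ as a function of $n$, $d$ and $A$. We obtain it here up to polynomial factors. It shows that the parallel between the two samples fails, by an exponential factor and for every estimator, when $d$ is comparable to $n$. This happens within the assumptions of [10].

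1.2. *Assumptions.*

1.2.1. *About the data.* The vector $X_k\in\mathbb N^d$ counts the individuals of each type in generation $k$. As in [10], $X_0=\mathbf 1=(1,\dots,1)^\top$. An *estimator* is any real function $T_n$ of $X_0,\dots,X_n$. Parental types are used only in Section 5. We write $E_n=\{X_n\ne0\}$.

1.2.2. *About the offspring laws.* An individual of type $j$ has an offspring vector $\xi^j$ with law $\nu_j$, whose mean is the $j$th column of $A$. Put $\nu=(\nu_1,\dots,\nu_d)$. The matrix $A$ is primitive, and its Perron vectors are normalized by
$$Au=\rho u,\qquad A^\top v=\rho v,\qquad |u|=1,\qquad\langle u,v\rangle=1,$$
where $|\cdot|$ is the $\ell^1$ norm. Let $P=uv^\top$, and let $\Lambda$ be the set of eigenvalues of $A$ other than $\rho$. Fix $\kappa\ge2$.

ASSUMPTION B-1. $\rho\ge1+1/\kappa$, $\ \max_j\mathbb E|\xi^j|^2\le\kappa$ and $\max_jv(j)\le\kappa\min_jv(j)$.

ASSUMPTION B-2. $\min_ju(j)\ge(\kappa d)^{-\kappa}$ and $\|(\rho I-A+P)^{-1}\|\le(\kappa d)^\kappa$.

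ASSUMPTION B-3. $\Gamma^{-1}A\Gamma$ is diagonal for some complex matrix $\Gamma$ with $\|\Gamma\|\|\Gamma^{-1}\|\le(\kappa d)^\kappa$.

Any given positively regular supercritical law with finite second moments satisfies B-1 and B-2 for some $\kappa$. It also satisfies B-3 for some $\kappa$ if $A$ is diagonalizable.

1.2.3. *About the neighboring laws.* A lower bound must involve more than one law. Put
$$N=nd,\qquad h=N^{-\beta},$$
where $\beta=\beta(\kappa)\ge2$ is fixed in Lemma 2.4. For $w\in[h,2h]^d$, define $\nu^w$ as follows. Each individual of type $j$ has its usual children and, independently, a Poisson number of *extra children* with mean $w(j)$. The types of the extra children are i.i.d. with law $u$.

The total variation distance from $\nu^w_j$ to $\nu_j$ is at most $2h$. The new mean matrix and growth rate are
$$A_w=A+uw^\top,\qquad\rho_w=\rho+\langle w,u\rangle,$$
and $\mathbb P_w$ denotes the law of the new process. We call $\nu$ *Poisson* if each $\xi^j$ has independent Poisson coordinates. In that case $\nu^w$ is also Poisson.

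1.3. *Outline of the results.* In Section 2 we construct an estimator $\bar\rho_n$ and an observable radius $R_n$. Under B-1 and B-2, and up to powers of $N$, the error of $\bar\rho_n$ is at most $R_n$, and no estimator does better throughout the family $(\nu^w)$.

In Section 3 we show that, under B-3, the optimal error is
$$(1.1)\qquad\delta_n(A)=\min\Big\{\max_{z\in K}|p(z)|:\ p\in\mathbb C[z],\ \deg p<n,\ p(\rho)=1\Big\},\qquad K=\Lambda\cup\{|z|\le\sqrt\rho\},$$
again up to powers of $N$. Note that $\delta_n(A)\le1$. Since $K$ is invariant under conjugation, the minimum is attained by a real polynomial.

Section 4 evaluates (1.1) for cyclic spectra, for real spectra and for spectra confined to a given compact set. Section 5 compares the two samples.

1.4. *Notation.*

N1. $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

N2. $\mathcal F_k=\sigma(X_0,\dots,X_k)$ and $\varepsilon_k=X_k-\mathbb E(X_k\mid\mathcal F_{k-1})$.

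N3. The positive constants $a$, $c$ and $n_0$ depend only on $\kappa$, and $c$ may change between occurrences. **All probabilistic statements hold for every $d\ge1$ and every $n\ge n_0$.**

N4. $x\lesssim y$ means $x\le N^cy$, and $x\approx y$ means $x\lesssim y\lesssim x$.

N5. A vector $p=(p_0,\dots,p_{n-1})\in\mathbb R^n$ is identified with the polynomial $\sum_kp_kz^k$. We put
$$y(p)=\sum_{k<n}p_kX_k,\qquad y'(p)=\sum_{k<n}p_kX_{k+1}.$$

## 2. A confidence interval of optimal length.

2.1. *Construction of the estimator.* We look for a combination of the observed generations that is almost a nonnegative eigenvector and carries little noise. Call $p\in\mathbb R^n$ *admissible* if $y(p)$ has nonnegative coordinates and $|y(p)|=1$. For example, $(1/d,0,\dots,0)$ is admissible. On $E_n$, set
$$(2.1)\qquad R_n=\min_{r\in\mathbb R,\ p\text{ admissible}}\Big\{|y'(p)-r\,y(p)|+\sum_{k<n}|p_k|\,|X_k|^{1/2}\Big\}.$$
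The sublevel sets are compact, so a minimizer exists. Let $\bar\rho_n$ be the value of $r$ at one of them, and put $\bar\rho_n=0$ off $E_n$.

The construction uses no information on $\nu$, and for fixed $r$ it is a linear program. When $d=1$, it gives the Lotka–Nagaev ratio at a largest parent generation.

2.2. *Main result.*

THEOREM 2.1. *Suppose that $\nu$ satisfies Assumptions* B-1 *and* B-2.

(i) *For every $t\ge\kappa$,*
$$\mathbb P\big(E_n,\ |\bar\rho_n-\rho|>tR_n\big)\le\kappa^3n/t^2.$$
*The same holds under each $\mathbb P_w$, with $\rho_w$ and $2\kappa$ in place of $\rho$ and $\kappa$.*

(ii) *For every estimator $T_n$, even one that depends on $\nu$, there is $w\in[h,2h]^d$ such that*
$$\mathbb P_w\big(E_n,\ |T_n-\rho_w|\le N^{-c}R_n\big)\le1/N.$$

REMARK 2.2. By (P$_1$) and (P$_3$) below, $\mathbb P_w(E_n)$ is bounded away from zero, and it tends to 1 as $d\to\infty$. Applying (ii) to the midpoint of an interval shows that a confidence interval of length $N^{-c}R_n$ has vanishing coverage, conditional on $E_n$, for some $w$. The proof of (i) adapts the Collatz–Wielandt bounds for the Perron root. The proof of (ii) adapts the integration by parts behind the van Trees inequality [7], in a direction that depends on the data.

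2.3. *Auxiliary results for the proof of Theorem* 2.1. The first two lemmas are proved in Appendix A.

LEMMA 2.3. *Under Assumption* B-1:

(P$_1$) $\mathbb P(E_n)\ge1-e^{-ad}$.

(P$_2$) *There is an event $\Omega_n$, of probability at least $1-N^{-2}$, on which the following bounds hold for all $k\le n$:*
$$|X_k|\lesssim\rho^k,\qquad|X_k|\gtrsim\rho^k\ \text{ unless }X_k=0,\qquad\|\varepsilon_k\|\lesssim|X_{k-1}|^{1/2}\ \ (k\ge1).$$

LEMMA 2.4. *Under Assumptions* B-1 *and* B-2, *one can choose $\beta(\kappa)$ so that, for all $w\in[h,2h]^d$:*

(P$_3$) *$A_w$ has the same $u$ and the same $\Lambda$ as $A$. With $2\kappa$ in place of $\kappa$, the law $\nu^w$ satisfies* B-1 *and* B-2, *and it satisfies* B-3 *if $\nu$ does.*

(P$_4$) $\delta_n(A)/4\le\delta_n(A_w)\le4\delta_n(A)$.

Under $\mathbb P_w$, the symbol $\Omega_n$ will denote the event of (P$_2$) for the law $\nu^w$.

Now put $G=\sum_{k<n}X_kX_k^\top/|X_k|$. Here and below, terms with $X_k=0$ are omitted. The usual ridge regression identity gives
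$$(2.2)\qquad V_n:=\langle u,(I+G)^{-1}u\rangle=\min_{p\in\mathbb R^n}\Big\{\|y(p)-u\|^2+\sum_{k<n}p_k^2|X_k|\Big\}.$$
This is the same positive function of the sample for every $w$.

LEMMA 2.5. *Under Assumptions* B-1 *and* B-2:

(P$_5$) *$R_n\lesssim\sqrt{V_n}$ on $E_n\cap\Omega_n$.*

(P$_6$) *There is a probability density $\varpi$ on $[h,2h]^d$ such that, for every estimator $T_n$ and every $t>0$,*
$$\int\mathbb P_w\big(|T_n-\rho_w|\le t\sqrt{V_n}\big)\,\varpi(w)\,dw\le7t\sqrt N/h.$$

PROOF OF THEOREM 2.1. Let $\tilde v=v/\min_jv(j)$, whose coordinates lie in $[1,\kappa]$. For every $p$,
$$(2.3)\qquad y'(p)=Ay(p)+\sum_{k<n}p_k\varepsilon_{k+1}.$$
Hence
$$(\rho-r)\langle\tilde v,y(p)\rangle=\langle\tilde v,y'(p)-ry(p)\rangle-\sum_{k<n}p_k\langle\tilde v,\varepsilon_{k+1}\rangle.$$
For admissible $p$ we have $\langle\tilde v,y(p)\rangle\ge1$. Therefore $|\bar\rho_n-\rho|\le tR_n$ whenever $t\ge\kappa$ and $|\langle\tilde v,\varepsilon_{k+1}\rangle|\le t|X_k|^{1/2}$ for all $k<n$. The conditional variance of $\langle\tilde v,\varepsilon_{k+1}\rangle$ is at most $\kappa^3|X_k|$. Chebyshev's inequality and (P$_3$) give (i).

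For (ii), take $t=h/(7N^3)$ in (P$_6$). Some $w$ then satisfies
$$(2.4)\qquad\mathbb P_w\Big(|T_n-\rho_w|\le\frac h{7N^3}\sqrt{V_n}\Big)\le N^{-2}.$$
It remains to apply (P$_2$) and (P$_5$) to $\nu^w$. $\square$

PROOF OF LEMMA 2.5. Let $p$ attain the minimum in (2.2). Then
$$\|y(p)-u\|\le\sqrt{V_n},\qquad\sum_k|p_k||X_k|^{1/2}\le\sqrt{nV_n}.$$
By (2.3),
$$y'(p)-\rho y(p)=(A-\rho I)(y(p)-u)+\sum_kp_k\varepsilon_{k+1},$$
and this vector has norm $\lesssim\sqrt{V_n}$ on $\Omega_n$.

If $\sqrt{V_n}\le\min_ju(j)/2$, then $y(p)\ge u/2$ coordinatewise. So $p/|y(p)|$ is admissible, $|y(p)|\ge1/2$, and $R_n\lesssim\sqrt{V_n}$. Otherwise $V_n\gtrsim1$ by B-2, while the choice $r=0$, $p=(1/d,0,\dots,0)$ gives $R_n\lesssim1$. This proves (P$_5$).

For (P$_6$), take
$$\varpi(w)=\prod_{j=1}^d\frac2h\sin^2\frac{\pi(w(j)-h)}h,\qquad\text{so that}\qquad\int\|\nabla\ln\varpi\|^2\varpi\,dw=\frac{4\pi^2d}{h^2}.$$
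Enlarge the sample by the total numbers $Z_1,\dots,Z_n$ of extra children in each generation. Given the past, $Z_{k+1}$ is Poisson with mean $\langle w,X_k\rangle$. Given the past and $Z_{k+1}$, the law of $X_{k+1}$ does not depend on $w$. The probability $\ell_w$ of the enlarged sample therefore satisfies
$$\nabla_w\ln\ell_w=\sum_{k<n}s_kX_k,\qquad s_k=\frac{Z_{k+1}}{\langle w,X_k\rangle}-1,\qquad\mathbb E_w\big(|X_k|s_k^2\big)\le\frac1h.$$

Fix a value of the enlarged sample and set $b=(I+G)^{-1}u/\sqrt{V_n}$. This vector does not depend on $w$, and
$$(2.5)\qquad\langle b,u\rangle=\sqrt{V_n},\qquad\|b\|^2+\sum_{k<n}\frac{\langle b,X_k\rangle^2}{|X_k|}=1.$$
Let $\psi(x)=\max(-1,\min(x,1))$. The derivative of $w\mapsto\psi\big((\rho_w-T_n)/(t\sqrt{V_n})\big)$ in the direction $b$ is almost everywhere $t^{-1}\mathbf 1\{|\rho_w-T_n|\le t\sqrt{V_n}\}$. Since $|\psi|\le1$ and $\varpi$ vanishes on the boundary of the cube, integration by parts gives
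$$\int\mathbf 1\{|\rho_w-T_n|\le t\sqrt{V_n}\}\,\ell_w\varpi\,dw\le t\int|\langle b,\nabla\ln(\ell_w\varpi)\rangle|\,\ell_w\varpi\,dw.$$
By (2.5) and the Cauchy–Schwarz inequality,
$$\langle b,\nabla\ln(\ell_w\varpi)\rangle^2\le\|\nabla\ln\varpi\|^2+\sum_{k<n}|X_k|s_k^2.$$
Sum over the countably many values of the enlarged sample and use Jensen's inequality. The integral in (P$_6$) is then at most $t(4\pi^2d/h^2+n/h)^{1/2}\le7t\sqrt N/h$. $\square$

## 3. Spectral expression of the optimal error.

3.1. *Main result.*

THEOREM 3.1. *Suppose that $\nu$ satisfies Assumptions* B-1 *and* B-2.

(iii) *For every estimator $T_n$, there is $w\in[h,2h]^d$ such that*
$$\mathbb P_w\big(E_n,\ |T_n-\rho_w|\le N^{-c}\delta_n(A)\big)\le1/N.$$

(iv) *If* B-3 *also holds, then*
$$\mathbb P\big(E_n,\ R_n+|\bar\rho_n-\rho|>N^c\delta_n(A)\big)\le1/N,$$
*and the same holds under each $\mathbb P_w$, with $\rho_w$ in place of $\rho$.*

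REMARK 3.2. Without the disc, (1.1) is the classical quantity that bounds the error of Krylov methods for eigenvectors (Saad [13]). Chebyshev acceleration of noisy power iterations is studied in [1], for example. In that setting the user chooses the vectors to which the matrix is applied, whereas here a single trajectory is observed passively. The disc accounts for the demographic noise, and (iii) covers all estimators. By (P$_3$), the lower bound persists when $u$ and all the nonprincipal eigenvalues are known.

3.2. *Auxiliary result for the proof of Theorem* 3.1.

LEMMA 3.3. *Under Assumptions* B-1 *and* B-2:

(P$_7$) *If* B-3 *holds, then $\sqrt{V_n}\lesssim\delta_n(A)$ on $E_n\cap\Omega_n$.*

(P$_8$) *For every $w\in[h,2h]^d$, $\ \mathbb P_w\big(E_n,\ \sqrt{V_n}<N^{-c}\delta_n(A)\big)\le2N^{-2}$.*

PROOF OF THEOREM 3.1. Assertion (iii) follows from (2.4) and (P$_8$). For (iv), (P$_5$) and (P$_7$) give $R_n\lesssim\delta_n(A)$ on $E_n\cap\Omega_n$. Now use (i) with $t=\kappa^2N^2$. Lemma 2.4 extends the argument to $\mathbb P_w$. $\square$

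PROOF OF LEMMA 3.3. We work on $E_n\cap\Omega_n$.

STEP 1. *Expansion along a left eigenvector.* Put $[p]=\sum_{k<n}|p_k|\rho^{k/2}$. Cauchy's inequalities and (P$_2$) give
$$(3.1)\qquad[p]\approx\max_{|z|\le\sqrt\rho}|p(z)|\approx\Big(\sum_{k<n}p_k^2|X_k|\Big)^{1/2}.$$
Let $f\in\mathbb C^d$ satisfy $f^\top A=\lambda f^\top$ and $\|f\|\lesssim1$. Then
$$f^\top X_k=\lambda f^\top X_{k-1}+f^\top\varepsilon_k,\qquad|f^\top\varepsilon_k|\lesssim\rho^{k/2}.$$
If $|\lambda|\le\sqrt\rho$, set $\eta_f=0$ and iterate this relation from time 0. If $|\lambda|>\sqrt\rho$, set $\eta_f=\lambda^{-n}f^\top X_n$, so that
$$f^\top X_k-\lambda^k\eta_f=-\sum_{i=k+1}^n\lambda^{k-i}f^\top\varepsilon_i.$$
In both cases $|f^\top X_k-\lambda^k\eta_f|\lesssim\rho^{k/2}$ for $0\le k\le n$. Consequently,
$$(3.2)\qquad|\eta_f|\lesssim1,\qquad|f^\top y(p)-p(\lambda)\eta_f|\lesssim[p]\quad\text{for all }p\in\mathbb R^n.$$
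Moreover, $\eta_v\approx1$ by (P$_2$), and $f^\top u=0$ when $\lambda\ne\rho$.

STEP 2. *Proof of* (P$_7$). Let $p$ be a real minimizer in (1.1), so that $[p]\lesssim\delta_n(A)$. Normalize $\Gamma$ by $\|\Gamma^{-1}\|=1$. The rows $f^\top$ of $\Gamma^{-1}$ are left eigenvectors of norm at most 1, and one of them is proportional to $v^\top$. By (3.2), each of them satisfies
$$|f^\top(y(p)-\eta_vu)|\lesssim\delta_n(A).$$
As $\|\Gamma\|\lesssim1$, we obtain $\|y(p)-\eta_vu\|\lesssim\delta_n(A)$. Inserting $p/\eta_v$ in (2.2) proves (P$_7$).

STEP 3. *Proof of* (P$_8$). Apply Step 1 to $\nu^w$, with Perron root $\rho_w$ and left Perron vector $v_w$. By (P$_2$), we can choose $m=\lceil c\ln N\rceil$ so that, if $m\le n$, the event $E_n\cap\Omega_n$ is contained in
$$(3.3)\qquad\big\{h\,\min_ju(j)\,|X_{m-1}|\ge N^{10}\big\}.$$

Suppose first that $n<m$. Then $\rho_w^n\lesssim1$ and $\operatorname{tr}G\le\sum_{k<n}|X_k|\lesssim1$. Thus $V_n\ge\|u\|^2/(1+\operatorname{tr}G)\gtrsim1\ge\delta_n(A)^2$, as required.

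Suppose now that $m\le n$. For each $\lambda\in\Lambda$ with $|\lambda|>\sqrt{\rho_w}$, choose a unit left eigenvector $f$ of $A_w$. Appendix B shows that, on (3.3) and outside an event of probability at most $N^{-2}$,
$$(3.4)\qquad|\eta_f|\gtrsim1\quad\text{for all these }f.$$
Let $p$ attain the minimum in (2.2). By (3.1), $[p]\lesssim\sqrt{V_n}$, and $|p(z)|\lesssim\sqrt{V_n}$ for $|z|\le\sqrt{\rho_w}$. For the chosen eigenvectors,
$$|f^\top y(p)|=|f^\top(y(p)-u)|\le\sqrt{V_n}.$$
So (3.2) and (3.4) give $|p(\lambda)|\lesssim\sqrt{V_n}$ at the remaining points of $\Lambda$. The definition (1.1) now yields
$$|p(\rho_w)|\lesssim\sqrt{V_n}/\delta_n(A_w).$$
On the other hand, (3.2) with $f=v_w$ gives $|1-p(\rho_w)\eta_{v_w}|\lesssim\sqrt{V_n}$. Hence
$$1\lesssim\sqrt{V_n}+|p(\rho_w)|\lesssim\sqrt{V_n}/\delta_n(A_w),$$
and (P$_4$) completes the proof. $\square$

## 4. Computation of the optimal error.

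4.1. *A family of mutation models.* Fix $1<\sqrt\rho<L<\rho$. We consider the matrices
$$(4.1)\qquad A=B+\frac{\rho-L}d\,\mathbf 1\mathbf 1^\top,$$
where $B$ is normal and nonnegative, with all row and column sums equal to $L$. Such an $A$ is positive and normal, with $u=\mathbf 1/d$ and $v=\mathbf 1$. The set $\Lambda$ is the spectrum of $B$ on $\mathbf 1^\perp$, and it lies in $\{|z|\le L\}$. The Poisson law with mean $A$ thus satisfies B-1, B-2 and B-3, with $\kappa$ depending only on $\rho$ and $L$.

Let $\Pi_d$ be the cyclic permutation matrix of order $d$. In this section, $C$ denotes constants that depend only on $\rho$ and $L$.

4.2. *Main result.*

THEOREM 4.1. *Let $A$ be a primitive $d\times d$ matrix with Perron root $\rho$.*

(v) *Few types. We always have $\delta_n(A)\ge\rho^{-(n-1)/2}$. If $\Lambda\subset\{|z|\le L\}$ and $d\le n$, then $\delta_n(A)\le C^d\rho^{-n/2}$.*

(vi) *Cyclic spectrum. If $B=L\Pi_d$ in* (4.1), *then for all $n,d\ge2$,*
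$$C^{-1}\le\frac{\delta_n(A)}{\rho^{-n/2}(L/\sqrt\rho)^{\min(d,n)}}\le C.$$

(vii) *Real spectrum. Define $g>0$ by*
$$\cosh g=\frac{L(\rho+1)}{L^2+\rho}.$$
*If $\Lambda\subset[-L,L]$, then $\delta_n(A)\le Cne^{-ng}$ for every $d$. If $B=L(\Pi_d+\Pi_d^\top)/2$ in* (4.1) *and $d>2n$, then $\delta_n(A)\ge e^{-ng}/(Cn)$.*

(viii) *General spectrum. Let $\Sigma\subset\{|z|<L\}$ be compact, invariant under conjugation, and contain $\{|z|\le\sqrt\rho\}$. Let $g_\Sigma$ be the value at $\rho$ of the Green function, with pole at infinity, of the unbounded component of $\mathbb C\setminus\Sigma$. For every finite $F\subset\{|z|\le L\}$,*
$$\delta_n(A)\le e^{-ng_\Sigma+o(n)}\quad\text{uniformly over all }d\text{ and all }A\text{ with }\Lambda\subset\Sigma\cup F.$$
*Conversely, there are such a set $F$ and an integer $q$ with the following property. For each $n$, some matrix* (4.1) *with $d=qn$ satisfies $\Lambda\subset\Sigma\cup F$ and $\delta_n(A)\ge e^{-ng_\Sigma}/n$.*

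REMARK 4.2. With a fixed spectral gap, $o(n)$ types do not change the exponent, by (v). A number of types proportional to $n$ can change it, by (vi). For the cycle with $d\ge n$, the optimal error is $(L/\rho)^n$ up to powers of $N$, so the slow rate in [2] becomes a limit for all estimators. Real spectra are strictly easier, because $\ln(\rho/L)<g<\frac12\ln\rho$. For $\rho=4$ and $L=3$, the errors for few types, the hardest real spectrum and the long cycle are about $0.5^n$, $0.578^n$ and $0.75^n$.

4.3. *Auxiliary result for the proof of Theorem* 4.1. We use the Bernstein–Walsh lemma ([11], Theorem 5.5.7). For a nonpolar compact set $\Sigma\subset\{|z|<\rho\}$, let $M_m$ be the supremum of $|p(\rho)|/\max_\Sigma|p|$ over nonzero polynomials of degree at most $m$. Then
$$(4.2)\qquad M_m\le e^{mg_\Sigma},\qquad M_m^{1/m}\longrightarrow e^{g_\Sigma}.$$
For the disc of radius $\sqrt\rho$, $e^{g_\Sigma}=\sqrt\rho$.

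PROOF OF THEOREM 4.1. (v) The lower bound is (4.2) for the disc. For the upper bound, take $p(z)=z^{n-d}\det(zI-A)/(z-\rho)$. It vanishes on $\Lambda$ and is bounded by $\rho^{(n-d)/2}(2\rho)^{d-1}$ on the disc, while $|p(\rho)|\ge\rho^{n-d}(\rho-L)^{d-1}$.

(vi) Here $\Lambda$ consists of the roots of $z^d=L^d$ other than $L$. The upper bound follows by normalizing $z^{n-1}$ if $d>n$, and $z^{n-d}(z^d-L^d)/(z-L)$ if $d\le n$.

For the lower bound, let $\deg p<n$ and $|p|\le1$ on $K$. The polynomial $\tilde p=(z-L)p$ is bounded by $2L$ on the disc and at all $d$ roots of $z^d=L^d$. Write
$$\tilde p=(z^d-L^d)s+r,\qquad\deg r\le\min(d-1,n).$$
Discrete Fourier inversion bounds the $k$th coefficient of $r$ by $2L^{1-k}$. Hence $|r|\le C$ on the disc, and $|r(\rho)|\le C(\rho/L)^{\min(d,n)}$.

If $d>n$, then $s=0$ and we are done. If $d\le n$, then $\deg s\le n-d$ and $|s|\le CL^{-d}$ on the disc. By (4.2), $|s(\rho)|\le CL^{-d}\rho^{(n-d)/2}$. Therefore
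$$|p(\rho)|\le C\rho^{n/2}(\sqrt\rho/L)^d+C(\rho/L)^d\le2C\rho^{n/2}(\sqrt\rho/L)^d.$$

(vii) Put $J(z)=(z+\rho/z)/(L+\rho/L)$ and $\Sigma_0=[-L,L]\cup\{|z|\le\sqrt\rho\}$. The map $J$ sends $\mathbb C\setminus\Sigma_0$ conformally onto $\mathbb C\setminus[-1,1]$, and $J(\rho)=\cosh g$. Thus $g_{\Sigma_0}=g$.

Compose the Chebyshev polynomial of degree $n-1$ with $J$. The result is a Laurent polynomial bounded by 1 on the boundary of $\Sigma_0$. By Cauchy's inequalities, each of its terms of negative degree is bounded by 1 on $\{|z|\ge\sqrt\rho\}$. Its polynomial part is therefore bounded by $n$ on $\Sigma_0$, and is at least $\cosh((n-1)g)-n$ at $\rho$. This gives the upper bound for large $n$. The bound $\delta_n\le1$ covers the other values.

For the stated matrix $B$, let $\deg p<n$ and $|p|\le1$ on $K$, and put $\tilde p=(z-L)p$ again. The trigonometric polynomial $\theta\mapsto\tilde p(L\cos\theta)$ has degree at most $n$ and is bounded by $2L$ at $d>2n$ equally spaced points. Its Fourier coefficients are thus bounded by $2L$. It follows that $|\tilde p|\le2L(2n+1)$ on $\Sigma_0$, and (4.2) gives $|p(\rho)|\le Cne^{ng}$.

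(viii) For the upper bound, multiply nearly extremal polynomials in (4.2), of degree at most $n-1-\#F$, by $\prod_{\lambda\in F}(z-\lambda)$.

For the converse, let $\sigma=\max_\Sigma|z|<L$. Choose $q\ge3$ and a finite set $\mathcal R\subset[0,\sigma]$ such that, with $\omega=e^{2\pi i/q}$, every $\lambda\in\Sigma$ lies within $(L-\sigma)/2$ of a point $r\omega^k$ with $r\in\mathcal R$. Let $F$ consist of $L$ and all the points $r\omega^k$.

Given $\lambda$ and such a nearby point, start from the circulant matrix
$$r\Pi_q^k+\frac{L-r}q\,\mathbf 1\mathbf 1^\top.$$
Its entries are at least $(L-\sigma)/q$, and its spectrum lies in $F$. On the two Fourier vectors where $\Pi_q$ acts as $\omega$ and $\bar\omega$, replace its eigenvalues by $\lambda$ and $\bar\lambda$. Each entry changes by at most $2|\lambda-r\omega^k|/q$. We obtain a real nonnegative circulant matrix $B(\lambda)$ with row sums $L$, whose spectrum contains $\lambda$ and lies in $\Sigma\cup F$.

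Let $z_1,\dots,z_n\in\Sigma$ maximize the modulus of the Vandermonde determinant. Their Lagrange basis polynomials are bounded by 1 on $\Sigma$. Hence $\max_\Sigma|p|\le n\max_i|p(z_i)|$ whenever $\deg p<n$. Take $B=\operatorname{Diag}(B(z_1),\dots,B(z_n))$ in (4.1). Then $\{z_1,\dots,z_n\}\subset\Lambda\subset\Sigma\cup F$, and (4.2) concludes the proof. $\square$

## 5. About the sample with parental types.

Let $Y_k^j$ be the vector of children in generation $k$ whose parent has type $j$. The maximum likelihood estimator $\widehat A_n$ of [10] has columns
$$S_{n-1}(j)^{-1}\sum_{k=1}^nY_k^j,\qquad S_{n-1}(j)=\sum_{k<n}X_k(j)\ge1.$$
Let $\widehat\rho_n$ be its spectral radius. It keeps its usual accuracy on the very laws used for our lower bounds.

PROPOSITION 5.1. *Under Assumptions* B-1 *and* B-2, *for every $w\in[h,2h]^d$,*
$$\mathbb P_w\big(E_n,\ |\widehat\rho_n-\rho_w|>N^c\rho^{-n/2}\big)\le1/N.$$

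PROOF. We have $\rho_w^n\approx\rho^n$, and all entries of $A_w$ are $\gtrsim1$. On $E_n\cap\Omega_n$, the relation $X_{n-1}=A_wX_{n-2}+\varepsilon_{n-1}$ gives
$$S_{n-1}(j)\ge\max\big(1,\ N^{-c}\rho^n-N^c\rho^{n/2}\big)\gtrsim\rho^n.$$
The $j$th column of $\widehat A_n-A_w$, multiplied by $S_{n-1}(j)$, is a martingale evaluated at time $n$. Its second moment is at most $2\kappa\,\mathbb E_wS_{n-1}(j)\lesssim\rho^n$. So, outside a further event of probability $N^{-2}$, all entries of $\widehat A_n-A_w$ are $\lesssim\rho^{-n/2}$ in modulus. Finally, $\widehat\rho_n$ lies between the smallest and the largest of the ratios $(\widehat A_nu)(i)/u(i)$, while $A_wu=\rho_wu$ and $u(i)\gtrsim1$. $\square$

COROLLARY 5.2. *Fix $1<\sqrt\rho<L<\rho$, let $d\ge2$, and let $\nu$ be the Poisson law with mean matrix* (4.1) *for $B=L\Pi_d$. For $n$ large, depending only on $\rho$ and $L$, every $\nu^w$ satisfies Assumptions* A-1, A-2 *and* A-3 *of* [10], *and Proposition* 5.1 *applies. Yet for every estimator $T_n$ based on $X_0,\dots,X_n$, some $w$ satisfies*
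$$\mathbb P_w\Big(E_n,\ |T_n-\rho_w|>N^{-c}\rho^{-n/2}(L/\sqrt\rho)^{\min(d,n)}\Big)\ge1-e^{-ad}-1/N.$$
*The same lower bound holds in operator norm for every estimator of $A_w$ based on $X_0,\dots,X_n$, including least squares.*

PROOF. The laws $\nu^w$ are Poisson with positive means and $\rho_w>1$. They have all moments and invertible covariance matrices, and they are positively regular and supercritical. This gives A-1 and A-2. The matrix $A_w$ has $d$ distinct eigenvalues, and the nonprincipal ones have modulus $L$, with $L^2>\rho_w$ for large $n$. This gives A-3.

The lower bound follows from (iii), (vi) and (P$_1$). The last assertion follows from the identity $\rho_w=d^{-1}\langle\mathbf 1,A_w\mathbf 1\rangle$. $\square$

**Conclusion.** Under B-1, B-2 and B-3, the logarithm of the local minimax error is $\ln\delta_n(A)+O(\ln(nd))$. This determines the exponential rate whenever $\ln d=o(n)$. We have not tried to optimize the power of $nd$. Without B-3, the radius $R_n$ remains optimal and $\delta_n(A)$ remains a lower bound, but we do not know a deterministic equivalent of $R_n$.

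## APPENDIX A: PROOFS OF LEMMAS 2.3 AND 2.4

PROOF OF LEMMA 2.3. Assumption B-1 gives $\rho\le\kappa$, $\ 1/\kappa\le v(j)\le\kappa$, and
$$(\mathrm A.1)\qquad|A^kx|\le\kappa\rho^k|x|\quad(x\ge0),\qquad\mathbb E\big(\|\varepsilon_k\|^2\mid\mathcal F_{k-1}\big)\le\kappa|X_{k-1}|.$$
By Markov's inequality, the first and third bounds of (P$_2$) hold outside an event of probability $N^{-2}/2$.

Put $U_k=\langle\tilde v,X_k\rangle$, with $\tilde v=v/\min_jv(j)$, and $\varphi(s)=\rho s-\kappa^3s^2$. For $s\ge0$,
$$\mathbb Ee^{-s\langle\tilde v,\xi^j\rangle}\le1-s\rho\tilde v(j)+\kappa^3s^2\le e^{-\varphi(s)\tilde v(j)},$$
and so
$$(\mathrm A.2)\qquad\mathbb E\big(e^{-sU_{k+1}}\mid\mathcal F_k\big)\le e^{-\varphi(s)U_k}.$$
Let $a=1/(4\kappa^4)$. Then $\varphi(a)\ge a+a/(2\kappa)$. In particular, $e^{-aU_k}$ is a supermartingale and $\mathbb P(X_n=0)\le e^{-ad}$, which is (P$_1$).

The event $\{U_{k+1}>0\}$ is contained in $\{U_k>0\}=\{U_k\ge1\}$. By induction, (A.2) therefore gives
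$$\mathbb E\big(e^{-aU_m};\,U_m>0\big)\le e^{-am/(2\kappa)}.$$
Set $s_i=a\rho^{-i}(2-\rho^{-i})$, so that $s_0=a$. We have
$$\rho s_{i+1}-s_i=a\rho^{-2i-1}(\rho-1)\ge\kappa^3s_{i+1}^2,$$
that is, $\varphi(s_{i+1})\ge s_i$. Another induction gives, for $k\ge m$,
$$\mathbb E\big(e^{-s_{k-m}U_k};\,U_k>0\big)\le e^{-am/(2\kappa)}.$$
Hence
$$\mathbb P\big(0<U_k<\rho^{k-m}\big)\le e^{2a-am/(2\kappa)}.$$
For $k<m$ this event is empty. Take $m=\lceil c\ln N\rceil$ with $c$ large, and sum over $k\le n$. Since $\rho^m\lesssim1$, the second bound of (P$_2$) holds outside an event of probability $N^{-2}/2$. $\square$

PROOF OF LEMMA 2.4. The invariance of $\Lambda$ is a theorem of Brauer [3]. We need a quantitative form of it. Put
$$\tau=\langle w,u\rangle\in[h,2h],\qquad Q=\rho I-A+P,\qquad\gamma=(\kappa d)^{-\kappa}/4.$$
We have $\|P\|\le\kappa\sqrt d$ and $\|Q^{-1}\|\le(\kappa d)^\kappa$. So we can choose $\beta$ such that
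$$\tau(1+\|P\|)\|Q^{-1}\|\le1/N,\qquad\tau\le\gamma/(4n),\qquad\|e\|\le1/N,$$
where $e^\top=w^\top(I-P)(Q+\tau I)^{-1}$.

As $P$ commutes with $Q$, we have $e^\top u=0$ and $e^\top(\rho_wI-A)=w^\top(I-P)$. The matrix $H=I+ue^\top$ has inverse $I-ue^\top$, and direct multiplication gives
$$A_w=H^{-1}(A+\tau P)H.$$
Thus $u$ and $\Lambda$ are unchanged, $v_w=v+e$, and
$$\rho_wI-A_w+uv_w^\top=H^{-1}\big(Q+\tau(I-P)\big)H.$$
If $\Gamma$ diagonalizes $A$, then $H^{-1}\Gamma$ diagonalizes $A_w$. Both $\|H\|$ and $\|H^{-1}\|$ are at most $1+1/N$, and the extra children increase the second moments by $O(\kappa h)$. This proves (P$_3$).

For (P$_4$), let $M(x)=\max\{|p(x)|:\deg p<n,\ \max_K|p|\le1\}$, so that $\delta_n(A)=1/M(\rho)$. Enlarging the radius of the disc from $\sqrt\rho$ to $\sqrt{\rho_w}$ multiplies the maximum of $|p|$ by at most $(\rho_w/\rho)^{n/2}\le2$. It is therefore enough to show that $M(x)\ge M(y)/2$ when $\{x,y\}=\{\rho,\rho_w\}$.

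By B-1 and B-2, the distance from $\rho$ to $K$ is at least $4\gamma$. Take an extremal polynomial for $M(y)$, and translate by $x-y$ those of its zeros that lie within $\gamma$ of $y$. On $K$, the modulus of each linear factor is multiplied by at most $1+\tau/\gamma$. The modulus of each new factor at $x$ is at least $1-\tau/\gamma$ times that of the old factor at $y$. Hence
$$M(x)\ge\Big(\frac{1-\tau/\gamma}{1+\tau/\gamma}\Big)^nM(y)\ge M(y)/2.\qquad\square$$

## APPENDIX B: PROOF OF (3.4)

We use the Kolmogorov–Rogozin inequality [12] in the following form. Suppose that the common law of $M$ i.i.d. real variables gives mass at most $1-\theta$ to every closed interval of length $l$. Then the law of their sum gives mass at most $C_0(M\theta)^{-1/2}$ to every such interval, where $C_0$ is an absolute constant.

Work under $\mathbb P_w$, and fix one of the pairs $(\lambda,f)$. After multiplying $f$ by a scalar of modulus 1, we may assume that some coordinate $f(j)$ is real and at least $d^{-1/2}$.

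Let $X'$ count the descendants in generation $n$ of one individual of type $j$ in generation $m$, and set $\zeta=\operatorname{Re}(\lambda^{m-n}f^\top X')$. Then $\mathbb E_w\zeta=f(j)$. Orthogonality of martingale increments, (A.1) for $\nu^w$ and $|\lambda|^2>\rho_w$ give
$$\mathbb E_w\zeta^2\le1+\sum_{i=1}^{n-m}4\kappa^2\rho_w^{i-1}|\lambda|^{-2i}\le5\kappa^2n.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P_w\big(\zeta\ge f(j)/2\big)\ge\frac{f(j)^2}{4\,\mathbb E_w\zeta^2}\ge\frac1{20\kappa^2N}.$$

Let $\chi$ be the sum of a Poisson number, with mean 1, of independent copies of $\zeta$. It equals 0 with probability at least $1/3$. It is at least $1/(2\sqrt d)$ with probability at least $\theta=1/(60\kappa^2N)$. Its law therefore gives mass at most $1-\theta$ to every closed interval of length $1/(4\sqrt d)$.

Now condition on $\mathcal F_{m-1}$, on the event (3.3). The number of extra children of type $j$ in generation $m$ is Poisson with mean $u(j)\langle w,X_{m-1}\rangle\ge N^{10}$. It is independent of the other births in that generation. By the branching property, $\operatorname{Re}(\lambda^m\eta_f)$ is distributed as a sum of $N^{10}$ independent copies of $\chi$ and an independent remainder. Consequently,
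$$\mathbb P_w\Big(|\lambda^m\eta_f|\le\frac1{8\sqrt d}\ \Big|\ \mathcal F_{m-1}\Big)\le C_0\big(60\kappa^2N^{-9}\big)^{1/2}\le N^{-3}.$$
There are fewer than $d$ pairs $(\lambda,f)$, and $|\lambda|^m\le(2\kappa)^m\lesssim1$. This proves (3.4). $\square$
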